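\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}[1]{\mathbf 1\left\{#1\right\}}

\title{Short Proofs for Optimizing over a Restricted Policy Class\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of combining given base policies in a discounted Markov decision process. Banijamali, Abbasi-Yadkori, Ghavamzadeh and Vlassis showed that finding the best mixture is NP-hard, and that a subgradient method on occupancy measures nevertheless competes with this mixture when the measures overlap. We give short proofs of both theorems. For the performance bound, we show that with the fixed penalty $1/(1-\gamma)$ the surrogate minimized by the method is an upper bound on the true cost. The constraint violation of the output then needs no estimate, the penalty needs no tuning, and the square-root term disappears. For hardness, a reduction from satisfiability replaces the Motzkin--Straus theorem by the completion of a square.
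\end{abstract}

\section{Introduction}

Suppose that a controller has $m$ policies for a Markov decision process (MDP), and at every step follows one of them, drawn afresh from a fixed distribution. \citet{BAGV} proved two theorems about the best such mixture. Finding it is NP-hard (their Theorem~3.1). On the other hand, an efficient method that searches over linear combinations of the occupancy measures of the $m$ policies comes within an explicit error of its cost (their Theorem~4.2, the main performance guarantee). In this paper we prove both theorems from the definitions. The only outside results we need are the NP-hardness of \textsc{3-sat} and Azuma's inequality.

The earlier hardness proof, like that of \citet{VLB} for blind controllers, encodes a quadratic form of an arbitrary graph and identifies its minimum by the theorem of \citet{MS}. We keep the two-step MDP of \citet{BAGV}, but apply it to the conflicts among the literals of a formula, as in the reduction of \citet{Karp} from satisfiability to cliques. The form is then a constant plus visibly nonnegative terms, and no extremal theorem is needed. Hardness of approximation, previously deduced from the inapproximability of independent sets, follows from the same identity.

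The earlier proof of the performance bound rests on the analysis of \citet{ABM}, whose discounted version is given by \citet{ABCM}; see also \citet{KBL}. The method minimizes a linear cost plus $H$ times a constraint violation. That analysis shows that the output is nearly feasible when $H$ is large, and that a nearly feasible vector is close in $\ell^1$ to the occupancy measure of its policy. It then balances errors of order $H$ and $1/H$. The balance produces a square root, and the best $H$ depends on the unknown comparison point. \citet{ABCM}, who allow general features, add a grid search to find it.

We avoid all three steps. The difference between the linear cost and the true cost is exactly the inner product of the negative part of the vector with an advantage function. The penalty $H=1/(1-\gamma)$ therefore pays for this difference at every point, feasible or not, and only the textbook analysis of the subgradient method remains. The identity comes from the performance difference formula \citep{KL}. The closest argument we know is that of \citet{CTBG}, who also test a vector against the value function of the policy extracted from it. Their vectors are nonnegative and violate the flow equations, whereas ours satisfy the flow equations and have negative entries. The resulting inequality (Lemma~\ref{lem:key}) was known with a larger constant, through the $\ell^1$ estimate. The simplification lies in proving it directly and absorbing its error in the penalty.

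\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, and $\Delta_{[m]}$ for the probability vectors in $\R^m$. For a vector $v$, let $[v]_+=\max(v,0)$ and $[v]_-=\min(v,0)$ entrywise, so that $v=[v]_++[v]_-$. The indicator of an event is $\one{\cdot}$.

\section{Preliminaries}

Consider an MDP with $X$ states, $A$ actions, transition probabilities $P$, initial distribution $\alpha$, discount factor $\gamma\in(0,1)$ and costs $c(x,a)$. After an affine change of units, the costs lie in $[0,1]$. A stationary policy $\pi$ has value function and occupancy measure
\[
V_\pi(x)=\E_\pi\Big[\sum_{t\ge0}\gamma^tc(x_t,a_t)\,\Big|\,x_0=x\Big],\qquad
\mu_\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\alpha,\pi}(x_t=x,\,a_t=a).
\]
We have $\mu_\pi(x,a)=\nu_\pi(x)\pi(a|x)$, where $\nu_\pi^\top=(1-\gamma)\alpha^\top(I-\gamma P_\pi)^{-1}$ and $P_\pi$ is the transition matrix under $\pi$. The cost of $\pi$ is $J(\pi)=c^\top\mu_\pi=(1-\gamma)\alpha^\top V_\pi$.

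The advantage function of $\pi$ is
\[
D_\pi(x,a)=c(x,a)+\gamma\sum_{x'}P(x'|x,a)V_\pi(x')-V_\pi(x).
\]
It has three standard properties, in which $\pi'$ is any other policy:
\begin{equation}
\label{eq:adv}
\abs{D_\pi(x,a)}\le\frac1{1-\gamma},\qquad
\sum_a\pi(a|x)D_\pi(x,a)=0,\qquad
\mu_{\pi'}^\top D_\pi=J(\pi')-J(\pi).
\end{equation}
The first holds because $D_\pi(x,a)$ is a difference of two numbers in $[0,1/(1-\gamma)]$. The second is the Bellman equation for $V_\pi$. The third, the performance difference formula, holds because $\sum_t\gamma^t\big(\gamma V_\pi(x_{t+1})-V_\pi(x_t)\big)$ telescopes to $-V_\pi(x_0)$ along every trajectory of $\pi'$.

Fix base policies $\pi_1,\dots,\pi_m$, and abbreviate $\mu_i=\mu_{\pi_i}$ and $\nu_i=\nu_{\pi_i}$. Their \emph{mixtures} are the policies $\pi^w=\sum_iw_i\pi_i$ with $w\in\Delta_{[m]}$. Let $\pi_*=\pi^{w^*}$ be a mixture of least cost. For $\theta\in\R^m$, put
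\[
\xi_\theta=\sum_{i=1}^m\theta_i\mu_i,\qquad
U(\theta)=\norm{[\xi_\theta]_-}_1,\qquad
\pi_\theta(a|x)=\frac{[\xi_\theta(x,a)]_+}{\sum_{a'}[\xi_\theta(x,a')]_+},
\]
with $\pi_\theta(\cdot|x)$ uniform when the denominator vanishes. The search in the dual space is over
\[
\Theta=\Big\{\theta\in\R^m:\ \sum_i\theta_i=1,\ \norm{\theta}_2\le S\Big\},
\]
where $S\ge1/\sqrt m$ so that $\Theta$ is nonempty.

\section{Hardness Result}

In this section a mixture picks two literals of a formula at random, and pays if they clash.

\begin{theorem}
\label{thm:hard}
Fix any rational $\gamma\in(0,1)$. On input an MDP, base policies and a number $r$, deciding whether $\min_wJ(\pi^w)\le r$ is NP-hard. This holds even for deterministic transitions, deterministic base policies, and costs in $\{0,1\}$ that depend only on the state.
\end{theorem}

\begin{proof}
Take a \textsc{3-sat} formula with $k$ clauses, and number its $m=3k$ occurrences of literals. Say that occurrences $i$ and $j$ \emph{clash} if they lie in the same clause (in particular if $i=j$), or if one is the negation of the other.

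The states are $\mathsf{start},1,\dots,m,\mathsf{pay},\mathsf{sink}$, and an action names the next state. The process begins at $\mathsf{start}$. The cost is $1$ at $\mathsf{pay}$ and $0$ elsewhere. Policy $\pi_j$ moves from $\mathsf{start}$ to $j$, from $i$ to $\mathsf{pay}$ if $i$ and $j$ clash, and to $\mathsf{sink}$ in all other cases. Thus $J(\pi^w)=(1-\gamma)\gamma^2q(w)$, where $q(w)$ is the probability that two independent draws from $w$ clash.

Let $s_C$ be the total weight of clause $C$, and let $d(w)$ be the probability that the two draws are opposite literals in different clauses. Since $\sum_Cs_C=1$,
\begin{equation}
\label{eq:square}
q(w)=\sum_Cs_C^2+d(w)=\frac1k+\sum_C\Big(s_C-\frac1k\Big)^2+d(w).
\end{equation}
If the formula is satisfiable, weight $1/k$ on one true occurrence in each clause gives $q(w)=1/k$. Conversely, if $q(w)\le1/k$, then every $s_C$ equals $1/k$ and $d(w)=0$. Pick an occurrence of positive weight in each clause. No two of these are opposite, so they can all be made true. Hence the formula is satisfiable exactly when some mixture costs at most $r=(1-\gamma)\gamma^2/k$.
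\end{proof}

\paragraph{Remarks:}
\begin{enumerate}
\item For the average cost criterion, let $\mathsf{pay}$ and $\mathsf{sink}$ lead back to $\mathsf{start}$. The process restarts every three steps, its average cost is $q(w)/3$, and the proof applies with $r=1/(3k)$.

\item Identity~\eqref{eq:square} also gives a gap. Suppose that the formula is unsatisfiable. If some $s_C\le1/(2k)$, the sum of squares is at least $1/(4k^2)$. Otherwise each clause has an occurrence of weight at least $1/(6k)$. Two of these are opposite, so $d(w)\ge1/(18k^2)$. In both cases
\[
q(w)\ge\frac1k\Big(1+\frac1{18k}\Big).
\]
Unless $\mathrm P=\mathrm{NP}$, additive error $\varepsilon$ therefore cannot be achieved in time polynomial in the input size and $1/\varepsilon$.

\item The gap grows under repetition in series, a device used for POMDPs by \citet{LGM}. Take $n=18kb$ copies of the MDP, identify the state $\mathsf{pay}$ of each copy with the state $\mathsf{start}$ of the next, and charge only at the last $\mathsf{pay}$. The cost becomes $(1-\gamma)\gamma^{2n}q(w)^n$. The satisfiable and unsatisfiable cases now differ by a factor of at least $2^b$, and $X=O(k^2b)$. Taking for $b$ a large enough power of $k$ shows that approximation within a factor $2^{X^\rho}$ is NP-hard for every fixed $\rho\in(0,1)$.
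\end{enumerate}

\section{Reduction to Convex Optimization}

\begin{figure}[t]
\begin{center}
\framebox{\parbox{12cm}{
\begin{algorithmic}
\STATE \textbf{Parameters:} radius $S$, penalty $H$, horizon $T$, step size $\eta$
\STATE Solve for $\mu_1,\dots,\mu_m$ and set $\theta_1=0$
\FOR{$t=1,\dots,T$}
\STATE Draw $(x_t,a_t)\sim\bar\mu$ and form $g_t$ by Eq.~\ref{eq:g}
\STATE Let $\theta_{t+1}$ be the point of $\Theta$ nearest to $\theta_t-\eta g_t$
\ENDFOR
\STATE \textbf{Output:} $\pi_{\widehat\theta}$, where $\widehat\theta=(\theta_1+\dots+\theta_T)/T$
\end{algorithmic}
}}
\end{center}
\caption{The method of \citet{BAGV}. The subscript of $\theta_t$ counts rounds.}
\label{alg}
\end{figure}

We now analyze the algorithm of \citet{BAGV}, recalled in Figure~\ref{alg}. It takes stochastic subgradient steps on the convex function
\[
\cL(\theta)=c^\top\xi_\theta+H\,U(\theta).
\]
Let $M$ be the matrix with columns $\mu_1,\dots,\mu_m$, let $M(x,a)\in\R^m$ be its row at $(x,a)$ written as a column, and let $\bar\mu=\frac1m\sum_i\mu_i$. The direction in round $t$ is
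\begin{equation}
\label{eq:g}
g_t=M^\top c-H\,\frac{M(x_t,a_t)}{\bar\mu(x_t,a_t)}\,\one{\xi_{\theta_t}(x_t,a_t)<0}.
\end{equation}
Given the past, its mean is $h_t=M^\top c-H\sum_{x,a}M(x,a)\one{\xi_{\theta_t}(x,a)<0}$, a subgradient of $\cL$ at $\theta_t$. The entries of $M^\top c$ lie in $[0,1]$, and those of $M(x_t,a_t)/\bar\mu(x_t,a_t)$ are nonnegative with sum $m$. So $g_t$ and $h_t$ have Euclidean norm at most $G=\sqrt m+Hm$.

\begin{theorem}
\label{thm:main}
Let $H\ge1/(1-\gamma)$, $T\ge2$, $\eta=S/(G\sqrt T)$ and $\delta\in(0,1)$, and put $\varepsilon_T=13SG\sqrt{\log(e/\delta)/T}$. With probability at least $1-\delta$, the output of the algorithm in Figure~\ref{alg} satisfies
\begin{equation}
\label{eq:main}
J(\pi_{\widehat\theta})\le\min_{w\in\Delta_{[m]}}J(\pi^w)+\min_{\theta\in\Theta}\Big(\sum_{i=1}^m\theta_i(\mu_i-\mu_{\pi_*})^\top c+H\,U(\theta)\Big)+\varepsilon_T .
\end{equation}
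The algorithm uses $O\big(m(X^3+X^2A)+T(m+\log(XA))\big)$ arithmetic operations. As $\varepsilon_T$ does not involve $X$ or $A$, this is $O(\mathrm{poly}(X)A)$ for any given accuracy.
\end{theorem}

The proof rests on the following lemma, which implies that $J(\pi_\theta)\le\cL(\theta)$ on all of $\Theta$.

\begin{lemma}
\label{lem:key}
If $\sum_i\theta_i=1$, then $\abs{c^\top\xi_\theta-J(\pi_\theta)}\le U(\theta)/(1-\gamma)$.
\end{lemma}

\begin{proof}
Let $D=D_{\pi_\theta}$. At each state, $[\xi_\theta(x,\cdot)]_+$ is a multiple, possibly zero, of $\pi_\theta(\cdot|x)$. So $[\xi_\theta]_+^\top D=0$ by the second property in~\eqref{eq:adv}. By the third,
\[
c^\top\xi_\theta-J(\pi_\theta)=\sum_i\theta_i\big(J(\pi_i)-J(\pi_\theta)\big)=\xi_\theta^\top D=[\xi_\theta]_-^\top D .
\]
By the first, the last expression is at most $U(\theta)/(1-\gamma)$ in absolute value.
\end{proof}

What remains is the usual subgradient calculation \citep{Zinkevich,NJLS}, which we include in full. We use the inequality of \citet{Azuma}: a sum of at most $T$ martingale differences, each bounded by $B$ in absolute value, exceeds $B\sqrt{2T\log(1/\delta)}$ with probability at most $\delta$.

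\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sum_i\theta_i=1$ on $\Theta$, the two appearances of $J(\pi_*)$ in~\eqref{eq:main} cancel. The right side is therefore $\cL(\theta^\circ)+\varepsilon_T$, where $\theta^\circ$ minimizes $\cL$ on $\Theta$.

Projection onto $\Theta$ does not increase the distance to $\theta^\circ$. Hence, for $t\ge2$,
\[
\cL(\theta_t)-\cL(\theta^\circ)\le h_t^\top(\theta_t-\theta^\circ)
\le\frac{\norm{\theta_t-\theta^\circ}_2^2-\norm{\theta_{t+1}-\theta^\circ}_2^2}{2\eta}+\frac{\eta G^2}2+(h_t-g_t)^\top(\theta_t-\theta^\circ).
\]
Here $\norm{\theta_t-\theta^\circ}_2\le2S$, so the last terms are martingale differences bounded by $4SG$. Average over $t=2,\dots,T$, and let $\bar\theta=(\theta_2+\dots+\theta_T)/(T-1)\in\Theta$. By convexity and Azuma's inequality, with probability at least $1-\delta$,
\[
\cL(\bar\theta)-\cL(\theta^\circ)\le\frac{SG\sqrt T}{T-1}\Big(\frac52+4\sqrt{2\log(1/\delta)}\Big)
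\le\frac{SG}{\sqrt T}\Big(5+12\sqrt{\log(1/\delta)}\Big)\le\varepsilon_T .
\]
The first iterate is $0$, so $\widehat\theta$ is a positive multiple of $\bar\theta$ and defines the same policy. By Lemma~\ref{lem:key},
\[
J(\pi_{\widehat\theta})=J(\pi_{\bar\theta})\le\cL(\bar\theta)\le\cL(\theta^\circ)+\varepsilon_T .
\]

For the running time, forming $P_{\pi_i}$ and solving for $\mu_i$ takes $O(X^2A+X^3)$ operations for each $i$. Computing $M^\top c$ and the cumulative sums of $\bar\mu$ takes $O(mXA)$. A round needs one binary search to draw the sample and $O(m)$ further operations. This includes the projection, because $\Theta$ is a ball inside a hyperplane.
\end{proof}

Let us check that this contains Theorem~4.2 of \citet{BAGV}. Write $u=U(\theta)/(1-\gamma)$ for the comparison point $\theta$. Their bound has $O(\max(u,\sqrt u))$ in place of our $HU(\theta)+\varepsilon_T$, with hidden constants polynomial in $S$ and $m$. It shows no separate optimization error because they tune the accuracy to $\theta$, taking $T$ of order $S^2\log(1/\delta)/((1-\gamma)U(\theta))$. When $U(\theta)=0$, this means the limit $T\to\infty$, in which $\varepsilon_T\to0$. When $U(\theta)>0$, take $H=1/(1-\gamma)$, so that $G\le2m/(1-\gamma)$. Then
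\[
T\ge\frac{S^2\log(e/\delta)}{(1-\gamma)U(\theta)}\qquad\text{gives}\qquad HU(\theta)+\varepsilon_T\le u+26m\sqrt u ,
\]
which is their bound with their number of rounds.\footnote{Their penalty $H=((1-\gamma)U(\theta))^{-1/2}$ is also covered. If $u\le1$, it is at least $1/(1-\gamma)$ and $HU(\theta)=\sqrt u$, while $\varepsilon_T\le\sqrt u$ once $T\ge169S^2G^2\log(e/\delta)/u$. If $u>1$, every policy satisfies their bound, since $c^\top\xi_\theta\ge-u$ gives $J(\pi)\le1\le c^\top\xi_\theta+2u$.} Theorem~\ref{thm:main} says more. With this fixed $H$, a single run of $O\big(S^2m^2\log(e/\delta)/((1-\gamma)^2\varepsilon^2)\big)$ rounds has error term $u+\varepsilon$ against every $\theta$ at once. The other direction of Lemma~\ref{lem:key} also gives near-optimality in the dual space, as in their Theorem~4.1:
\[
J(\pi_{\widehat\theta})\le\min_{\theta\in\Theta}\Big(J(\pi_\theta)+\frac{2U(\theta)}{1-\gamma}\Big)+\varepsilon_T .
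\]

Finally, we spell out what~\eqref{eq:main} gives when the occupancy measures overlap. Suppose that $S\ge1$ and $\norm{\nu_i-\nu_1}_1\le\kappa$ for all $i$. Then $w^*\in\Theta$ and $U(w^*)=0$. Let $f_i(x)=\sum_a\pi_i(a|x)D_{\pi_*}(x,a)$. By~\eqref{eq:adv}, we have $\sum_iw_i^*f_i=0$ and
\[
\sum_iw_i^*(\mu_i-\mu_{\pi_*})^\top c=\sum_iw_i^*\nu_i^\top f_i=\sum_iw_i^*(\nu_i-\nu_1)^\top f_i\le\frac{\kappa}{1-\gamma}.
\]
Thus $J(\pi_{\widehat\theta})\le J(\pi_*)+\kappa/(1-\gamma)+\varepsilon_T$. Under the pointwise overlap $(1+\lambda)\mu_1\ge\lambda\mu_m$, we may instead use the comparison point of \citet{BAGV}, namely $\theta=(1+\lambda,0,\dots,0,-\lambda)$, provided that $S^2\ge(1+\lambda)^2+\lambda^2$. Again $U(\theta)=0$, and we recover their improvement over a base policy:
\[
J(\pi_{\widehat\theta})\le J(\pi_1)-\lambda\big(J(\pi_m)-J(\pi_1)\big)+\varepsilon_T .
\]

\end{document}
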